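# Noise Thresholds for Statistical Query Learning of Sparse Gaussian Polynomial Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the rate of nasty noise affects the number of samples needed to learn $K$-sparse degree-$d$ polynomial threshold functions under the standard Gaussian distribution. Fix $d$ and the target error. Let the dimension $n\ge K^3$ be polynomial in $K$, and write the noise rate as $K^{-\theta/2}$, with $\theta>0$ not an integer. We give a polynomial-time learner that uses $\tilde O(K^{\max\{d,\,2d-\theta-\lfloor\theta\rfloor\}})$ samples. For statistical query algorithms with polynomially many queries, we prove that this exponent is optimal up to the distance from $\theta$ to the nearest integer. It is exactly optimal when $\theta<2$ or $\theta>\lceil d/2\rceil$, which covers all cases with $d\le4$. Hence, in this model, $K^{d+o(1)}$ samples suffice up to noise rate $K^{-\lceil d/2\rceil/2\pm o(1)}$ and no further. Moreover, the sample complexity jumps by a factor $K^{1\pm o(1)}$ at each of $\lfloor d/2\rfloor$ critical noise rates. The hard instances come from completely split polynomials over finite fields.

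## 1 Introduction

A degree-$d$ polynomial threshold function (PTF) is the sign of a real polynomial of degree at most $d$. Let $\mathcal H_{d,K}$ be the class of such functions on $\mathbb R^n$ whose polynomial involves at most $K$ attributes. Throughout, instances are drawn from $D=\mathcal N(0,I_n)$, and $P_f$ is the law of $(x,f(x))$.

**Definition 1 (Nasty noise [BEK02]).** An adversary sees $N$ independent samples from $P_{f^*}$, where $f^*\in\mathcal H_{d,K}$, and replaces any $\eta$ fraction of them. From the result, the learner must find $\hat f$ with $\Pr_{x\sim D}(\hat f(x)\ne f^*(x))\le\epsilon$.

For fixed $d$ and $\epsilon$, an inefficient learner tolerates a small constant noise rate with $O(K^d\log n)$ samples. Zeng and Shen [ZS23] ask how close efficient algorithms can come to this. They state a bound of $K^{4d}\,\mathrm{polylog}\,n$ and suggest $K^{2d}$ as the best possible scaling. At the other extreme, estimating each Chow coefficient separately takes only $\tilde O(K^d)$ samples, but it requires $\eta$ below about $K^{-d/2}$.

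This leaves two questions. How much noise can an efficient learner tolerate with $K^d$ samples? How does the cost grow beyond that point? We study both in the statistical query (SQ) model.

**Definition 2 (SQ learning [Kea98, FGR+17]).** The oracle $\mathrm{VSTAT}(N)$ for a distribution $P'$ receives a function $\phi:\mathbb R^n\times\{\pm1\}\to[0,1]$. It returns $\mu=\mathbb E_{P'}\phi$ with error at most $\max\{1/N,\sqrt{\mu(1-\mu)/N}\}$. The parameter $N$ plays the role of the sample size. A learner *tolerates noise $\eta$* if it succeeds with probability $2/3$ whenever $d_{\rm TV}(P',P_{f^*})\le\eta$. *Huber noise* is the special case $P'=(1-\eta)P_{f^*}+\eta P_{\rm out}$.

### 1.1 Main results

Fix $d\ge1$ and a constant $c_*\ge3$, and let $n=\lceil K^{c_*}\rceil$ with $K\to\infty$. Let $s_d(\theta)$ be the infimum of all $s$ with the following property: for every fixed $\epsilon$, some learner with $n^{O(1)}$ queries to $\mathrm{VSTAT}(K^s)$ tolerates noise $K^{-\theta/2}$. Put
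$$\bar s_d(\theta)=\max\{d,\ 2d-\theta-\lfloor\theta\rfloor\}.$$

**Theorem 3.** For every non-integer $\theta>0$,
$$\bar s_d(\theta)-\operatorname{dist}(\theta,\mathbb Z)\ \le\ s_d(\theta)\ \le\ \bar s_d(\theta).$$
Moreover, for non-integer $\theta$:

1. *(Threshold.)* $s_d(\theta)=d$ if $\theta>\lceil d/2\rceil$, and $s_d(\theta)>d$ if $\theta<\lceil d/2\rceil$.
2. *(Jumps.)* At each integer $j$ with $1\le j\le d/2$, the left limit of $s_d$ is $2d-2j+1$ and the right limit is $2d-2j$.
3. *(Exact values.)* $s_d(\theta)=\bar s_d(\theta)$ if $\theta<2$. For $d\le4$, this equality holds at every non-integer $\theta>0$.

For example, quadratic threshold functions need about $K^2$ samples just below noise rate $K^{-1/2}$, and about $K^3$ just above it. Theorem 3 follows from the next two results.

**Theorem 4 (Algorithm).** For fixed $d$ and $\epsilon$ there are $c,C>0$ such that the following holds. Let $0\le a\le d/2$ be an integer, let $n^{-d}\le\eta\le\frac12$, and assume $\eta\log^d(1/\eta)\le cK^{-a/2}$. Then $\mathcal H_{d,K}$ can be learned to error $\epsilon$, with probability $0.9$ and in time $n^{O(d)}$, from
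$$N=C\,(K^d+\eta^2K^{2d-a})\log^Cn$$
samples with nasty noise $\eta$. The algorithm also tolerates noise $\eta$ when run with $\mathrm{VSTAT}(N)$.

**Theorem 5 (Lower bound).** Fix $d$ and a non-integer $\theta>0$. Let $a=\lfloor\theta\rfloor$, and let $k$ be the largest integer with $k(\theta-a)<1$. Define
$$\underline s_d(\theta)=\begin{cases}2d-\theta,&\theta<1,\\[2pt] 2(d-a)-\dfrac{\theta-1}{k(a-1)+1},&1<\theta<\lceil d/2\rceil,\\[6pt] d,&\theta>\lceil d/2\rceil.\end{cases}$$
Fix $0<s<\underline s_d(\theta)$, and let $K\to\infty$ with $n\ge K^3$. Consider any randomized algorithm making $n^{O(1)}$ queries to $\mathrm{VSTAT}(K^s)$. There are a target in $\mathcal H_{d,K}$, Huber noise of rate at most $K^{-\theta/2}$, and a valid oracle for which its error is at least $\frac12-o(1)$ with probability $1-o(1)$.

**Remark 6 (Comparison to prior works).** Letting $\theta\to0$ confirms, for SQ algorithms, the scaling $K^{2d}$ suggested in [ZS23, Remark 5]. The evidence cited there is the nearly quadratic lower bound of [DKS17] for sparse means. That problem corresponds to $d=1$, where Theorem 3 has no jump.

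**Remark 7 (Scope).** The lower bounds apply only to SQ algorithms. We do not determine $s_d$ at the jumps themselves. For $d\ge5$ and $2<\theta<\lceil d/2\rceil$, our two exponents differ, by at most $1/2$. We do not optimize the dependence on $\epsilon$.

### 1.2 Overview of main techniques

**1) Algorithmic result: unbalanced flattenings.** Put $b=d-a$. A unit-norm polynomial of degree $d$ in $K$ variables can essentially be written as a $K^a\times K^b$ matrix, whose nuclear norm is $O(K^{a/2})$. Once $\eta\ll K^{-a/2}$, outliers that hide such a polynomial must therefore distort moments of degree $2b$, not only those of degree $2d$. Each new value of $a$ saves a factor of $K$.

**2) Structural result: dense hypergraphs with few short relations.** The hard target is a sum of monomials indexed by a hypergraph. The outliers align these monomials against the label, and this also biases integer combinations of edges. We construct a hypergraph with up to $q^{a+1}$ edges on fewer than $q$ vertices in which every other nonzero combination has weight at least $2b$. We also bound the number of combinations of each weight.

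**3) Cancellation and hiding.** Given the magnitudes of the variables, the edge coefficients of the target are close enough to a product form that outliers can cancel them exactly. A random rotation then spreads the remaining signal over the $K$ relevant attributes.

### 1.3 Related works

Robust learning of PTFs through Chow vectors is due to [DKS18]. Our algorithm combines filtering [DKK+16] with an $\ell_1$-constrained semidefinite program of the kind used in [BDLS17]. The new ingredient is the flattening bound in Lemma 15. For robust sparse mean estimation and regression, [BB20] give reduction-based evidence for the rate $\eta^2K^2$ at constant accuracy.

We do not rely on the Frobenius-norm filter of [ZS23]. Its analysis uses an $L^2$ bound independent of $K$ (their Lemma 30), which fails as stated for $d\ge2$. Indeed, their test class contains $r^{-1/2}\sum_{j=2}^{r+1}(x_1^2x_j^2-1)$ for $r<K$, and conditioning on $x_1$ shows that its norm is at least $\sqrt{2r}$.

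Our SQ argument follows the average-correlation method of [FGR+17], with a random support as in [DKS17]. Spherical harmonics and hypercontractivity of matrix coefficients are used for multi-index models in [JKMS25, LM26]. The hypergraph builds on two classical ideas: encoding sums by products of linear polynomials [BC62], and pigeonholing split polynomials by their coefficients [JH01].

### 1.4 Roadmap

Section 2 fixes notation. Section 3 describes the algorithm and the hard instance. Section 4 derives the theorems from a few lemmas, which are proved in the appendices.

## 2 Preliminaries

**Vectors and matrices.** For a matrix, $\|V\|_1$ is the sum of the absolute values of its entries. Constants may depend on all fixed parameters, but not on $K$, $n$ or $\eta$. The notation $\tilde O$ hides polylogarithmic factors.

**Polynomials.** Let $m(x)$ list the orthonormal Hermite polynomials $\mathrm{He}_\alpha$ of degree at most $d$. The Chow vector of $f$ is $\chi_f=\mathbb E_D[f\,m]$. For $f\in\mathcal H_{d,K}$ it has norm at most $1$, and it is supported on Hermite polynomials in the relevant attributes [ZS23, Lemma 10].

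**Fact 8 ([Jan97, CW01]).** If $p$ has degree at most $d$ and $\mathbb E_Dp^2=1$, then for all $t>0$,
$$\Pr(|p|>t)\le C_d\,e^{-c_dt^{2/d}},\qquad \Pr(|p|\le t)\le C_d\,t^{1/d}.$$

**Fact 9 ([TTV09, DDFS14, DKS18]; see [ZS23, Appendix F]).** Given a vector within Euclidean distance $\lambda$ of the Chow vector of a degree-$d$ PTF, one can compute a PTF with error $O_d(\lambda^{1/(d+1)})$. This takes time $\mathrm{poly}(n^d,1/\lambda)$, succeeds with probability $0.99$, and needs no labelled data.

**Densities and order.** In any dimension, $P_0$ is the law of a standard Gaussian vector with an independent uniform label. In the lower bound, densities and $L^2$ norms are relative to $P_0$. Thus $P_f$ has density $1+yf(x)$. A function $F(x,y)$ has *order $r$* if, for each $y$ and almost every sphere centred at the origin, it is orthogonal on that sphere to all polynomials of degree less than $r$.

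## 3 Main Algorithm and Hard Instance

In both parts we write $b=d-a$.

### 3.1 Filtering and projection

Let $\lambda>0$ be a small constant depending on $d$ and $\epsilon$, and let $\kappa=C_d\,\eta\log^d(1/\eta)$ with $C_d$ large. The hypothesis of Theorem 4 ensures $\kappa K^{a/2}\le\lambda$. Set
$$t=\min\Big\{\frac{\lambda}{\kappa K^{a/2}},\,K^{(b-a)/2}\Big\}\ge1,\qquad \tau=\lambda tK^{-b}.$$
Then
$$\max\{t\kappa K^{a/2},\ t\tau K^a,\ \tau K^b/t\}\le\lambda,\qquad \tau^{-2}=O(K^d+\kappa^2K^{2d-a}).\tag{3.1}$$

Let $\Gamma=(C\log n)^{d/2}$ and $\bar m=m\cdot\mathbf 1\{\|m\|_\infty\le\Gamma\}$. For $V\succeq0$, define
$$|V|_\circ=\kappa\operatorname{tr}V+\tau\|V\|_1,\qquad Q_V=\bar m^\top V\bar m,\qquad \mathrm{sc}_V=\big(Q_V-\tfrac\kappa\eta\operatorname{tr}V\big)_+.$$
For a coefficient vector $v$, define the norm
$$\mathrm{cost}(v)=\tau\|v\|_1+\min\{|V|_\circ:\ -V\preceq W\preceq V,\ \ m^\top Wm\equiv v\cdot m\},$$
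where the minimum is over symmetric matrices $V,W$.

**Algorithm 1.** Let $P'$ be the corrupted distribution, or the empirical distribution of the corrupted sample. Start with the weight function $w\equiv1$.

1. Estimate $\mathbb E_{P'}[w\,\bar m\bar m^\top]$ by a symmetric $\hat\Sigma$, with entrywise error at most $\tau$.
2. Maximize $\langle\hat\Sigma-I,V\rangle$ over $V\succeq0$ with $|V|_\circ\le1$, to additive accuracy $1$. If the value found is at least $6$, set $w\leftarrow w\,(1-\tau\,\mathrm{sc}_V/\Gamma^2)$ and return to Step 1.
3. Estimate $\mathbb E_{P'}[w\,y\,\bar m]$ by $\hat u$, with entrywise error at most $\tau$.
4. Output $\hat\chi$ minimizing $\|v-\hat u\|_2^2$ subject to $\mathrm{cost}(v)\le C_0\lambda$, to additive accuracy $\lambda$. Here $C_0$ is the constant of Lemma 15.

Both optimization problems are semidefinite programs of size $n^{O(d)}$.

### 3.2 The hypergraph

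For the lower bound, assume $0\le a\le(d-1)/2$, so that $2b>d$. Let $q>d$ be a prime power, and let $\mathbb F_{q_0}$ be a subfield of $\mathbb F_q$. Choose disjoint parts $\mathcal V_1,\dots,\mathcal V_d\subset\mathbb F_q^*$, each of size $\lfloor(q-1)/d\rfloor\ge q/(2d)$, and call their union $\mathcal V$. A *transversal* is a set with one element from each part. For a transversal $e$, let $h_e(T)=\prod_{u\in e}(1-uT)$.

Consider the additive group
$$\mathcal G=\{g\in\mathbb F_q[T]:\ \deg g\le a,\ g(0)\in\mathbb F_{q_0}\}.$$
Choose a coset $h+T^b\mathcal G$ that contains as many of the polynomials $h_e$ as possible. In particular, $\deg h\le d$ and $h(0)=1$. Let $E$ be the set of transversals $e$ with $h_e$ in this coset.

We identify edges with their indicator vectors, and let $\Lambda\subset\mathbb Z^{\mathcal V}$ be the lattice they generate. The *weight* of a vector is its $\ell_1$ norm. A lattice vector is *long* if it is neither $0$ nor $\pm$ an edge.

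**Lemma 10.**

1. $(2d)^{-d}q^aq_0\le|E|\le q^aq_0$.
2. Distinct edges share at most $a$ vertices. Any $i\le a$ vertices lie in at most $q^{a-i}q_0$ common edges.
3. Long vectors have weight at least $2b$. At most $(r+1)\,q^aq_0^2\,q^{r-2b}$ of them have weight $r$.

In particular, every vertex has degree at most $\Delta=\max\{1,q^{a-1}q_0\}$.

### 3.3 The target and the outliers

Fix $\xi\in(0,\frac12)$. Take $B$ disjoint copies $E_1,\dots,E_B$ of the hypergraph, called *blocks*, where
$$B\ge K^\xi,\qquad qB\le K^{1-\xi},\qquad M:=Bq^aq_0.\tag{3.2}$$
The lattice of the union is $\Lambda^B$, and its long vectors are defined as before.

Assign two of the $K$ real attributes to each vertex $u$, and combine them into a complex Gaussian $z_u$ with $\mathbb E|z_u|^2=1$. Write $z_u=\rho_u\omega_u$ with $\rho_u=|z_u|$. The phases $\omega_u$ are uniform and independent of $\rho$. With multi-index notation for monomials, define
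$$Z_\beta=|E|^{-1/2}\sum_{e\in E_\beta}z^e,\qquad p_\beta=Z_\beta+\overline{Z_\beta},\qquad f=\operatorname{sign}\Big(\sum_{\beta=1}^Bp_\beta\Big).$$

Let $\hat f_\rho(\alpha)=\mathbb E_\omega[f\,\omega^{-\alpha}]$. These coefficients are real, by conjugation symmetry. They vanish outside $\Lambda^B$, since $f$ is invariant under the group of phase vectors
$$\mathcal A=\{v:\ v^e=1\text{ for every edge }e\}.$$
Also $\hat f_\rho(0)=0$, since negating the first part of every block negates $f$.

**Lemma 11.** There is a constant $C_1$ such that, for large $K$, the following holds with probability at least $1-K^{-2d}$ over $\rho$. All $\rho_u\le\log K$, and there are reals $c_\beta=c_\beta(\rho)$ with $|c_\beta|\le\log^{C_1}K$ such that
$$\big|\sqrt M\,\hat f_\rho(e)-c_\beta\,\rho^e\big|\le\frac{\log^{C_1}K}{\Delta}\qquad\text{for all }\beta\text{ and }e\in E_\beta.$$

Call such a $\rho$ *typical*. Set $C_2=C_1+d+1$ and $\eta_0=M^{-1/2}\log^{C_2}K$. For typical $\rho$ and $y=\pm1$, Lemma 11 gives
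$$-2y\,\frac{1-\eta_0}{\eta_0}\,\hat f_\rho(e)=\prod_{u\in e}s_u+\varepsilon_e,\qquad |s_u|\le\frac12,\quad|\varepsilon_e|\le\frac1{2d\Delta}.\tag{3.3}$$
Explicitly, take $s_u=\rho_u/(2\log K)$ outside the first parts. On the first part of block $\beta$, take $s_u=-2y(1-\eta_0)c_\beta\rho_u(2\log K)^{d-1}/\log^{C_2}K$.

Greedily partition all edges into $d\Delta$ matchings $\mathcal M_j$, some possibly empty. With $v$ Haar-distributed in $\mathcal A$, form two averages of Riesz products:
$$O_1=\mathbb E_v\prod_u\big(1+2s_u\operatorname{Re}(v_u\omega_u)\big),\qquad O_2=\frac1{d\Delta}\sum_j\prod_{e\in\mathcal M_j}\big(1+2d\Delta\,\varepsilon_e\operatorname{Re}\omega^e\big).$$
Both are probability densities in $\omega$. Their Fourier coefficients are supported on vectors of $\Lambda^B$ with entries in $\{0,\pm1\}$. Their coefficients at $\pm e$ are $\prod_{u\in e}s_u$ and $\varepsilon_e$, respectively.

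Let $O_{\rho,y}=(O_1+O_2)/2$ for typical $\rho$, and $O_{\rho,y}=1$ otherwise. The hard density on $\mathbb R^K\times\{\pm1\}$ is
$$L=(1-\eta_0)(1+yf)+\eta_0\,O_{\rho,y}(\omega).\tag{3.4}$$
This is $P_f$ with Huber noise of rate $\eta_0$. By (3.3), all its coefficients at $\pm$ edges vanish when $\rho$ is typical.

## 4 Performance Guarantees

### 4.1 Analysis of the algorithm

**Definition 12 (Good distribution).** A distribution $P$ is *good* if:

1. all entries of $\mathbb E_P[\bar m\bar m^\top]-I$ and $\mathbb E_P[y\bar m]-\chi_{f^*}$ are at most $\tau$ in magnitude;
2. $\mathbb E_P\,\mathrm{sc}_V\le|V|_\circ$ for every $V\succeq0$.

**Lemma 13.** $P_{f^*}$ is good. With probability $0.99$, so is the empirical distribution of $N\ge C\tau^{-2}\log^{2d+1}n$ clean samples.

**Lemma 14.** Suppose $P'$ is within total variation distance $\eta$ of a good distribution. Then Algorithm 1 makes at most $\Gamma^2/\tau$ updates, and $|\langle\hat u-\chi_{f^*},v\rangle|\le15\,\mathrm{cost}(v)$ for all $v$.

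**Lemma 15.** If $\|v\|_2\le1$ and $v\cdot m$ involves at most $K$ attributes, then $\mathrm{cost}(v)\le C_0\lambda$, where $C_0$ depends only on $d$.

### 4.2 Analysis of the hard instance

Let $\delta\ge K^{-2d}$. A density $L$ on $\mathbb R^K\times\{\pm1\}$ is *$\delta$-flat* if $L-1$ is a finite sum $\sum_rF_r$, where $F_r$ has order $r$ and
$$\|F_r\|^2\le C_r\,\delta K^r\quad\text{for all }r,\qquad \|F_r\|^2\le\frac{(2K^{1-\xi})^r}{r!}\quad\text{for }r>2d.\tag{4.1}$$
Here $C_r$ may depend on $r$, but not on $K$.

**Proposition 16.** The density (3.4) is $\delta$-flat with $\delta=(q_0K^{-2b}+MK^{-2d})\log^{2C_2}K$.

**Proposition 17.** Let $L$ be $\delta$-flat and fix $A>0$. There is a constant $C$ such that, for large $K$, some $U\in SO(K)$ has the following property. For an injection $\pi:[K]\to[n]$, let $P_\pi$ have density $L(Ux_\pi,y)$, where $x_\pi=(x_{\pi(i)})_{i\le K}$. Suppose $n\ge K^3$ and $1\le N\le1/(\delta\log^CK)$. Then, for each query $\phi$, the value $\mathbb E_{P_0}\phi$ is a valid $\mathrm{VSTAT}(N)$ answer for all but an $n^{-A}$ fraction of the $P_\pi$.

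### 4.3 Main results

*Proof of Theorem 4.* By (3.1), the stated $N$ suffices for Lemma 13. It also makes $\mathrm{VSTAT}(N)$ accurate enough for Steps 1 and 3, whose integrands are bounded by $\Gamma^2$.

By Lemma 15, $\chi=\chi_{f^*}$ is feasible in Step 4. Hence $\|\hat\chi-\hat u\|_2^2\le\|\chi-\hat u\|_2^2+\lambda$. Expanding and applying Lemma 14 gives
$$\|\hat\chi-\chi\|_2^2\le2\langle\hat u-\chi,\hat\chi-\chi\rangle+\lambda\le(60C_0+1)\lambda.$$
Fact 9 finishes the proof. ∎

*Proof of Theorem 5.* We first choose a flat density in each of the three cases.

- *Case $\theta<1$.* Let $q=q_0>d$ be a fixed power of two, and let $B=\lceil K^{\theta+\xi}\rceil$. For small $\xi$, (3.2) holds, $M=\Theta(K^{\theta+\xi})$, and $\delta=\tilde O(K^{\theta+\xi-2d})$.

- *Case $1<\theta<\lceil d/2\rceil$.* Here $1\le a\le(d-1)/2$. Put $\sigma=\frac{\theta-1+2\xi}{k(a-1)+1}$. Take a power of two $q_0\in[K^\sigma,2K^\sigma)$, and set $q=q_0^k$ and $B=\lfloor K^{1-\xi}/q\rfloor$. Since $k(\theta-a)<1$, we have $k\sigma<1-2\xi$ for small $\xi$, so (3.2) holds. Again $M=\Theta(K^{\theta+\xi})$. Since $M\le K^aq_0$, we get $\delta=\tilde O(K^{\sigma-2b})$.

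- *Case $\theta>\lceil d/2\rceil$.* Use no noise and $L=1+y\operatorname{sign}(x_1\cdots x_d)$. Then $L-1$ has order $d$ and norm $1$, so $L$ is $K^{-d}$-flat.

In each case the noise rate is at most $K^{-\theta/2}$. For small $\xi$, Proposition 17 applies with $N=K^s$. Each $P_\pi$ is a Huber contamination of a target in $\mathcal H_{d,K}$.

Fix the learner's random bits and answer every query with its mean under $P_0$. The resulting queries and hypothesis $\hat f$ do not depend on $\pi$. Append the query $\mathbf 1\{\hat f(x)\ne y\}$, whose mean under $P_0$ is $\frac12$. Taking $A$ large, a union bound shows that all these answers are valid for a $1-o(1)$ fraction of the $\pi$.

For those $\pi$, the hypothesis has error at least $\frac12-N^{-1/2}$ on $P_\pi$, and hence at least $\frac12-o(1)$ on the clean distribution. Averaging over the random bits gives a single $\pi$ for which this happens with probability $1-o(1)$. The required oracle returns the $P_0$-mean when that is valid, and the true mean otherwise. ∎

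*Proof of Theorem 3.* Apply Theorem 4 with $a=\min\{\lfloor\theta\rfloor,\lfloor d/2\rfloor\}$ and $\eta=\max\{K^{-\theta/2},n^{-d}\}$. This gives $s_d\le\bar s_d$. Theorem 5 gives $s_d\ge\underline s_d$.

The two bounds agree for $\theta<1$ and for $\theta>\lceil d/2\rceil$. In between, write $\gamma=\theta-a$. Since $k\gamma<1\le(k+1)\gamma$,
$$\bar s_d(\theta)-\underline s_d(\theta)=\frac{(a-1)(1-k\gamma)}{k(a-1)+1}\le1-k\gamma\le\min\{\gamma,1-\gamma\}.$$
This proves the displayed inequality, from which Part 2 follows. The difference vanishes when $a=1$, which gives Part 3. Finally, $\underline s_d(\theta)>2b-1\ge d$ whenever $\theta<\lceil d/2\rceil$, which gives Part 1. ∎

## 5 Conclusion

For SQ learning of sparse Gaussian PTFs of fixed degree to fixed error, noise leaves the sample exponent unchanged until the rate reaches $K^{-\lceil d/2\rceil/2}$. From there the exponent rises from $d$ to $2d$, with $\lfloor d/2\rfloor$ unit jumps along the way. The exact exponent for $2<\theta<\lceil d/2\rceil$ remains open. Our construction loses there because the constant terms in $\mathcal G$ must form a subfield.

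## Appendix A. Analysis of Algorithm 1

### A.1 Proof of Lemma 13

Note that $\tau\ge\lambda n^{-d}$. If the constant in $\Gamma$ is large, then Fact 8, a union bound and Cauchy–Schwarz show that truncation changes each expectation in Part 1 by at most $\tau/2$. Hoeffding's inequality and a union bound then give Part 1 for the sample.

For $V\succeq0$ of trace one, $m^\top Vm$ is a convex combination of squares of unit-norm polynomials. By convexity, Fact 8 and the choice of $\kappa$, every $V\succeq0$ satisfies
$$\mathbb E_D\,\mathrm{sc}_V\le\eta\operatorname{tr}V\le\kappa\operatorname{tr}V.$$

For the sample, write $\mathrm{sc}_V=\langle V,\bar m\bar m^\top-\frac\kappa\eta I\rangle_+$. The second matrix has $n^{O(d)}$ entries, each of size $O(\log^dn)$. By symmetrization and the Rademacher contraction inequality, the expected supremum of the sampling error over $\|V\|_1\le1$ is $O(\log^{d+1/2}n/\sqrt N)$. By Markov's inequality this supremum is at most $\tau$ with probability $0.999$. Part 2 follows by homogeneity. ∎

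### A.2 Proof of Lemma 14

Write $P'=P-P_{\rm del}+P_{\rm add}$, where $P$ is good, $0\le P_{\rm del}\le P$, and the nonnegative measures $P_{\rm del},P_{\rm add}$ have mass at most $\eta$. Then $wP'=P+\nu_+-\nu_-$, where
$$\nu_+=wP_{\rm add},\qquad \nu_-=P-w(P-P_{\rm del}),\qquad 0\le\nu_-\le P.$$
By Part 1 of Definition 12, every $V\succeq0$ satisfies
$$\Big|\int Q_V\,d\nu_+-\int Q_V\,d\nu_--\langle\hat\Sigma-I,V\rangle\Big|\le2|V|_\circ.\tag{A.1}$$

**Progress.** Suppose Step 2 makes an update. The weights stay in $[0,1]$, because $\mathrm{sc}_V\le\Gamma^2\|V\|_1\le\Gamma^2/\tau$. By (A.1), $\int Q_V\,d\nu_+\ge4$. Hence
$$\int\mathrm{sc}_V\,d\nu_+\ge4-\kappa\operatorname{tr}V\ge3,\qquad\text{while}\qquad\int\mathrm{sc}_V\,dP\le1.$$
So the mass of $\nu_+$ falls by at least $3\tau/\Gamma^2$, and the mass of $\nu_-$ rises by at most $\tau/\Gamma^2$. This bounds the number of updates and keeps the mass of $\nu_-$ at most $2\eta$.

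**Termination.** When the loop ends, $\langle\hat\Sigma-I,V\rangle\le7|V|_\circ$ for all $V\succeq0$. Also,
$$\int Q_V\,d\nu_-\le2\kappa\operatorname{tr}V+\mathbb E_P\,\mathrm{sc}_V\le3|V|_\circ.$$
By (A.1), $\int Q_V\,d\nu_+\le12|V|_\circ$. If $(V,W)$ is feasible in the definition of $\mathrm{cost}(v)$, then $|v\cdot\bar m|\le Q_V$ pointwise. Therefore $|\langle\hat u-\chi_{f^*},v\rangle|\le2\tau\|v\|_1+15|V|_\circ$. ∎

### A.3 Proof of Lemma 15

Split each multi-index in the support of $v$ as $\alpha=\alpha'+\alpha''$, with $|\alpha'|\le a$ and $|\alpha''|\le b$. The Hermite generating function $H(s)=e^{s\cdot x-\|s\|^2/2}$ satisfies $H(s+s')=H(s)H(s')e^{-s\cdot s'}$. Comparing coefficients gives
$$\mathrm{He}_\alpha=\sum_{\mu\le\alpha',\,\mu\le\alpha''}c_{\alpha,\mu}\,\mathrm{He}_{\alpha'-\mu}\,\mathrm{He}_{\alpha''-\mu},$$
with $O_d(1)$ terms and coefficients of size $O_d(1)$.

Grouping terms by $j=|\mu|$ yields $v\cdot m=\sum_{j=0}^am^\top X_jm$. The matrix $X_j$ has $O(K^{a-j})$ nonzero rows and $O(K^{b-j})$ nonzero columns. Each entry collects at most $K^j$ terms, since its position together with $\mu$ determines $\alpha$. By Cauchy–Schwarz, $\|X_j\|_F=O(K^{j/2})$.

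Set
$$V_j=\frac t2(X_jX_j^\top)^{1/2}+\frac1{2t}(X_j^\top X_j)^{1/2},\qquad W_j=\frac{X_j+X_j^\top}2.$$
The singular value decomposition and the AM–GM inequality give $-V_j\preceq W_j\preceq V_j$. The matrix $X_j$ has rank $O(K^{a-j})$, so its nuclear norm is $O(K^{a/2})$. Thus $\operatorname{tr}V_j=O(tK^{a/2})$.

Both square roots have Frobenius norm $\|X_j\|_F$. Counting their nonzero entries gives $\|V_j\|_1=O(tK^a+K^b/t)$. Finally, $\|v\|_1=O(K^{d/2})=O(tK^a+K^b/t)$. Sum over $j$ and apply (3.1). ∎

## Appendix B. The Hypergraph: Proof of Lemma 10

**Part 1.** We have $|\mathcal G|=q^aq_0$. The $q^d$ polynomials of degree at most $d$ with constant term $1$ split into $q^d/|\mathcal G|$ cosets of $T^b\mathcal G$. There are at least $(q/2d)^d$ transversals, and $e\mapsto h_e$ is injective. The bounds follow.

**Part 2.** Write $h_e=h+T^bg_e$. The condition $u\in e$ prescribes $g_e(1/u)$. Any $a+1$ values determine $g_e$. Given $g_e(0)$ and $i\le a$ other values, there are $q^{a-i}$ possibilities.

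**Part 3.** Work in the unit group of $\mathbb F_q[T]/(T^{2b+1})$, and let
$$\mathcal S=\{1+T^bg/h+cT^{2b}:\ g\in\mathcal G,\ c\in\mathbb F_{q_0}\}.$$
The product of the elements indexed by $(g,c)$ and $(g',c')$ is the element indexed by $(g+g',\ c+c'+g(0)g'(0))$. Since $\mathbb F_{q_0}$ is a field, $\mathcal S$ is a subgroup. It is indexed by $q^aq_0^2$ pairs, and it contains $h_e/h$ for every edge.

Let $\alpha=\sum_en_ee$ be a nonzero lattice vector of weight $r$, and put $j=\sum_en_e$. The entries of $\alpha$ sum to $j$ on each part. Let $\alpha^\pm$ be the positive and negative parts of $\alpha$, and set $A_\pm=\prod_u(1-uT)^{\alpha_u^\pm}$. These polynomials are coprime, have constant term $1$, and determine $\alpha$. Their degrees satisfy $r_++r_-=r$ and $r_+-r_-=jd$. For some $(g,c)$,
$$A_+\equiv A_-\,h^j\,(1+T^bg/h+cT^{2b})\pmod{T^{2b+1}}.\tag{B.1}$$

There are at most $r+1$ pairs $(r_+,r_-)$, and by symmetry it suffices to treat those with $j\ge0$. For each pair we show that a long vector has $r\ge2b$, and that there are at most $q^aq_0^2q^{r-2b}$ long vectors.

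*Case 1: $r_+\ge2b$.* This includes every $j\ge2$. Choose $(g,c)$, and choose $A_-$ in at most $q^{r_-}$ ways. Then (B.1) leaves at most $q^{r_+-2b}$ choices for $A_+$.

*Case 2: $r_+<2b$ and $j=1$.* Now (B.1) reads $A_+\equiv A_-(h+T^bg)+cT^{2b}$. Both $A_+$ and $A_-(h+T^bg)$ have degree below $2b$, so they are equal. Coprimality forces $A_-=1$. Thus $\alpha$ is a transversal whose polynomial lies in the chosen coset. It is an edge, so it is not long.

*Case 3: $r_+=r_-<2b$.* Now (B.1) reads $h(A_+-A_-)\equiv T^b(gA_-+cT^b)$. Hence $A_+-A_-=T^bR$ with $R\ne0$ and $\deg R\le r_+-b$. In particular, $r\ge2b$. Moreover,
$$hR\equiv gA_-+cT^b\pmod{T^{b+1}}.\tag{B.2}$$
Let $i$ be the order of vanishing of $R$ at $0$, so $i\le r_+-b<b$. By (B.2), $g$ and $R$ have the same lowest term. Once $(g,c)$ is chosen, there are therefore at most $q^{r_+-b-i}$ choices for $R$. Then (B.2) determines $A_-$ modulo $T^{b+1-i}$, which leaves at most $q^{r_--b+i}$ choices. These data determine $A_+$, and the product of the two counts is $q^{r-2b}$. ∎

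## Appendix C. Analysis of the Hard Density

We will use the bounds $M\le K^{a+1}\le K^d$ and $\Delta\le K^d$, which follow from (3.2).

### C.1 Proof of Lemma 11

All $\rho_u\le\log K$, except with probability $K^{-\omega(1)}$. Given $\rho$, the $p_\beta$ are independent and symmetric. Put $\varphi_\beta(t)=\mathbb E_\omega e^{itp_\beta}$ and $\Phi_\beta=\prod_{\beta'\ne\beta}\varphi_{\beta'}$.

The Dirichlet integral $\operatorname{sign}(p)=\frac1\pi\int_{\mathbb R}\frac{\sin tp}{t}\,dt$ has uniformly bounded partial integrals. So for $e\in E_\beta$,
$$\hat f_\rho(e)=\frac1\pi\int_{\mathbb R}\mathbb E_\omega\big[\sin(tp_\beta)\,\omega^{-e}\big]\,\Phi_\beta(t)\,\frac{dt}t.\tag{C.1}$$
We split this integral at $t_0=B^{-1/2}\log K\le K^{-\xi/3}$.

**Step 1: large $t$.** Let $\zeta$ be an independent vector of uniform phases. Integrating out the Gaussian variables in the first part of the block gives
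$$\mathbb E_\rho|\varphi_\beta(t)|^2=\mathbb E\,e^{it(p_\beta(z)-p_\beta(\zeta z))}=\mathbb E\,e^{-t^2Y},\qquad Y=\frac1{|E|}\sum_{u\in\mathcal V_1}\Big|\sum_{e\ni u}(1-\zeta^e)z^{e\setminus u}\Big|^2.$$
Given $\zeta$, the variable $Y$ is a nonnegative Gaussian polynomial of degree at most $2d$. Its mean is $\mu=|E|^{-1}\sum_e|1-\zeta^e|^2$.

If $\mu\le s$, then at least half the edges satisfy $|1-\zeta^e|^2\le2s$. Each $\zeta^e$ is uniform on the circle, so Markov's inequality gives $\Pr(\mu\le s)=O(\sqrt s)$. By Fact 8, for $0<s\le1$,
$$\Pr(Y\le s)\le\Pr(\mu\le\sqrt s)+\Pr(Y\le\sqrt s\,\mu)=O(s^{1/(4d)}).$$
It follows that $\mathbb Ee^{-t^2Y}$ is at most both $1-\Omega(\min\{t^2,1\})$ and $O(|t|^{-1/(2d)})$. Hence $\mathbb E_\rho|\varphi_\beta(t)|\le(1+t^2)^{-c}$ for some $c=c(d)>0$. By independence of the blocks,
$$\mathbb E_\rho\int_{|t|>t_0}|\Phi_\beta(t)|\frac{dt}{|t|}\le\frac\pi{t_0}(1+t_0^2)^{1-c(B-1)}=K^{-\omega(1)}.$$
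By Markov's inequality and a union bound over $\beta$, the range $|t|>t_0$ contributes at most $K^{-3d}$ to (C.1) for every edge, except with probability $K^{-\omega(1)}$.

**Step 2: moments.** Fix $j\ge1$, and assume all $\rho_u\le\log K$. Expanding the power gives
$$\sqrt{|E|}\ \mathbb E_\omega[p_\beta^{2j-1}\omega^{-e}]=\binom{2j-1}j|E|^{1-j}\sum\rho^{e_1}\cdots\rho^{e_j}\,\rho^{e'_1}\cdots\rho^{e'_{j-1}}.$$
The sum is over edges of $E_\beta$ with $e_1+\dots+e_j=e+e_1'+\dots+e'_{j-1}$. Each summand is $\tilde O(1)$, and each tuple $(e_1,\dots,e_j)$ admits $O(1)$ choices of primed edges.

For each fixed $i$, the terms with $e_i=e$ add up to exactly $\rho^e\,|E|^{j-1}\,\mathbb E_\omega|Z_\beta|^{2j-2}$. Summing this over $i$ miscounts two kinds of tuples.

- Tuples that contain $e$ at least twice. There are $O(|E|^{j-2})$ of these.
- Tuples that cover $e$ without containing it. Partition $e$ into sets $S_i\subset e_i$. By Lemma 10, each $|S_i|\le a$. For each of the $O(1)$ partitions, the number of tuples is at most $\prod_iq^{a-|S_i|}q_0=O(|E|^{j-1}q^{a-d}q_0)$.

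Both counts are $O(|E|^{j-1}/\Delta)$. For the second, note that $q^{a-d}q_0\Delta\le q^{2a+1-d}\le1$. Therefore
$$\sqrt{|E|}\ \mathbb E_\omega[p_\beta^{2j-1}\omega^{-e}]=c_{\beta,j}\,\rho^e+\tilde O(1/\Delta),\tag{C.2}$$
where $c_{\beta,j}=j\binom{2j-1}j\mathbb E_\omega|Z_\beta|^{2j-2}$ does not depend on $e$. The same expansion, with $O(1)$ choices of primed edges, gives $\mathbb E_\omega p_\beta^{2j}=\binom{2j}j\mathbb E_\omega|Z_\beta|^{2j}=\tilde O(1)$. In particular, $c_{\beta,j}=\tilde O(1)$.

**Step 3: small $t$.** For $|t|\le t_0$, replace the sine in (C.1) by its Taylor polynomial of degree $2J-1$. The integrated remainder is $\tilde O(t_0^{2J})$, which is at most $K^{-3d}$ for a large constant $J$. Apply (C.2) to each term, and use $|\Phi_\beta|\le1$. Together with Step 1, this gives
$$\hat f_\rho(e)=|E|^{-1/2}\big(c'_\beta\,\rho^e+\tilde O(t_0/\Delta)\big)+O(K^{-3d}),$$
with real $c'_\beta=\tilde O(t_0)$. Multiplying by $\sqrt M=\Theta(\sqrt{B|E|})$ proves the lemma. ∎

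### C.2 Proof of Proposition 16

A function $c(\rho,y)\,\omega^\alpha$ has order $\|\alpha\|_1$. Indeed, on averaging over phases, it is orthogonal to every monomial in $z,\bar z$ and the unused attributes of smaller degree. Changing phases preserves each sphere.

Expand $L-1$ in the phases. Its coefficient at $0$ vanishes, and the rest has three parts.

- The terms at $\pm$ edges. These survive only for atypical $\rho$, where they come from $(1-\eta_0)yf$. They form $F_d$, and $\|F_d\|^2\le K^{-2d}\le\delta$.
- The long terms of $(1-\eta_0)yf$. Their sum has order $2b$ and squared norm at most $1\le\delta K^{2b}$. We put it in $F_{2b}$.
- The long terms of $\eta_0O_{\rho,y}$. We put those of weight $r$ in $F_r$.

The Fourier coefficients of a probability density are at most $1$ in magnitude. So it remains to count long vectors of $\Lambda^B$. Put $X=MK^{-d}$ and $X'=Mq_0K^{-2b}$. Both are at most $1$, since $M\le K^{a+1}$ and $b\ge a+1$.

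Over all blocks, there are at most $2XK^d$ signed edges. By Lemma 10, at most $(r+1)X'K^r$ long vectors of weight $r$ are supported in a single block. A general long vector has either a long component in some block or at least two edge components. Summing over the ways to divide the weight among components, there are $O_r((X'+X^2)K^r)$ long vectors of weight $r$. Since $\eta_0^2(X'+X^2)=\delta$, the first bound in (4.1) follows.

For $r>2d$, only the third part contributes. Its frequencies have entries in $\{0,\pm1\}$, so there are at most $2^r\binom{qB}r\le(2K^{1-\xi})^r/r!$ of them. This is the second bound. ∎

## Appendix D. Hiding the Support: Proof of Proposition 17

We may assume $\delta\le1$. Write $G=L-1$ and $F^U(x,y)=F(Ux,y)$. For $S\subset[K]$, let $\Pi_S$ average over orthogonal transformations of the coordinates outside $S$. This is conditional expectation given $(x_S,\|x\|_2,y)$, so $\|\Pi_SF\|$ is nondecreasing in $S$.

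**Step 1: a random rotation.** Let $U$ be Haar-distributed in $SO(K)$. We claim that if $F$ has order $r$ and $|S|=\ell\ge1$, then
$$\mathbb E_U\|\Pi_SF^U\|^2\le\|F\|^2\prod_{i=0}^{r-1}\frac{\ell+i}{K-1+i}\le2^\ell(4/K)^r\,r!\,\|F\|^2.\tag{D.1}$$
The second inequality uses $\binom{r+\ell-1}r\le2^{r+\ell}$. The first is trivial for $\ell=K$, so assume $\ell<K$.

For each radius and label, decompose $F$ into spherical harmonics. The degree-$j$ harmonics form an irreducible representation of dimension at least $\binom{j+K-2}j$. On this space $\Pi_S$ has rank $\binom{j+\ell-1}j$, because the invariant polynomials are exactly the polynomials in $x_S$ and $\|x\|_2^2$. By Schur's lemma, the expected fraction of squared norm retained equals the rank divided by the dimension. This is at most $\prod_{i<j}\frac{\ell+i}{K-1+i}$, which is nonincreasing in $j$. Only degrees $j\ge r$ occur, so (D.1) follows.

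Now apply (D.1) to each $F_r$ and use the triangle inequality. Up to a large constant value of $r$, use the first bound in (4.1). Beyond it, the second bound gives terms $2^{\ell/2}(8K^{-\xi})^{r/2}$, whose sum is at most $2^{\ell/2}K^{-d}$. Hence, uniformly in $\ell$,
$$\mathbb E_U\|\Pi_SG^U\|^2\le C2^\ell\delta.\tag{D.2}$$
By Markov's inequality and a union bound over $\ell$, with probability at least $\frac12$,
$$\operatorname*{avg}_{|S|=\ell}\|\Pi_SG^U\|^2\le2C\,4^\ell\delta\qquad\text{for all }\ell\ge1.\tag{D.3}$$

**Step 2: all small sets.** Fix an integer $\ell_0>6A$. We claim that, with probability $1-o(1)$,
$$\max_{|S|\le\ell_0}\|\Pi_SG^U\|^2\le\delta':=\delta\log^{C'}K.\tag{D.4}$$
It suffices to consider $|S|=\ell_0$. Let $G_j$ be the component of $G$ of harmonic degree $j$, and let $R$ be a large constant.

First consider degrees at least $R$. This part of $F_r$ has order $\max\{r,R\}$. By (4.1), $\|F_r\|^2=O(K^{(1-\xi)R})$ for $r<R$. Thus (D.1) gives
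$$\mathbb E_U\|\Pi_SG_{\ge R}^U\|^2=O(K^{-\xi R})\le\delta K^{-\ell_0-1}.$$
Markov's inequality and a union bound over $S$ handle this part.

For $j<R$, consider the Hilbert-space-valued function $\Psi(U)=\Pi_SG_j^U$. Give $SO(K)$ the metric in which the matrices $e_ie_{i'}^\top-e_{i'}e_i^\top$, $i<i'$, are orthonormal. Its Ricci curvature is $(K-2)/2$. By [BE85], the heat semigroup at time $s$ is therefore a contraction from $L^2$ to $L^p$ when $p-1=e^{(K-2)s}$. This extends to vector-valued functions, because the semigroup is an averaging operator.

The coordinates of $\Psi$ are matrix coefficients of the degree-$j$ harmonics. So $\Psi$ is a Laplace eigenfunction with eigenvalue $-j(j+K-2)$, and
$$\|\Psi\|_{L^p}\le(p-1)^{j(j+K-2)/(K-2)}\|\Psi\|_{L^2}\le p^{2j}\|\Psi\|_{L^2}.$$
Since $\Pi_S$ preserves harmonic degree, (D.2) gives $\|\Psi\|_{L^2}=O(\sqrt\delta)$. Take $p=\log K$. By Markov's inequality, $\|\Psi(U)\|\le e^{\ell_0+1}\|\Psi\|_{L^p}$ except with probability $K^{-\ell_0-1}$. A union bound over $S$ and $j$ proves (D.4).

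Fix a rotation $U$ satisfying (D.3) and (D.4).

**Step 3: correlations.** Put $G_\pi=G^U(x_\pi,y)$. For independent uniform injections $\pi,\pi'$, let $S,S'\subset[K]$ be the preimages of the intersection of their ranges. Conditioning on the common attributes and the label gives
$$|\langle G_\pi,G_{\pi'}\rangle|\le\tfrac12\big(\|\Pi_SG^U\|^2+\|\Pi_{S'}G^U\|^2\big).$$
This is at most $\delta'$ when $|S|\le\ell_0$. Given its size, each of $S,S'$ is uniform. Also $\Pr(|S|=\ell)\le(K^2/n)^\ell\le n^{-\ell/3}$. So (D.3) gives, for large $K$,
$$\mathbb E\big[\,|\langle G_\pi,G_{\pi'}\rangle|\,\mathbf 1\{|S|>\ell_0\}\big]\le\delta\,n^{-\ell_0/3}.$$

**Step 4: queries.** Let $\phi$ have mean $\mu_0$ under $P_0$. Its variance is at most $\mu_0(1-\mu_0)$, and its mean under $P_\pi$ is $\mu_\pi=\mu_0+\langle G_\pi,\phi-\mu_0\rangle$. Let $\mathcal B$ be the set of $\pi$ with
$$\mu_\pi-\mu_0>\tfrac12\sqrt{\mu_0(1-\mu_0)/N},$$
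and let $\nu$ be its probability. By Cauchy–Schwarz and Step 3,
$$\frac{\nu^2}{4N}\le\big\|\mathbb E_\pi[\mathbf 1_{\mathcal B}\,G_\pi]\big\|^2\le\nu^2\delta'+\delta\,n^{-\ell_0/3}.$$
If $N\le1/(8\delta')$, this gives $\nu\le n^{-\ell_0/6}$. The same bound holds for negative deviations.

Outside a set of probability $2n^{-\ell_0/6}\le n^{-A}$, the gap $g=|\mu_\pi-\mu_0|$ therefore satisfies
$$4Ng^2\le\mu_0(1-\mu_0)\le\mu_\pi(1-\mu_\pi)+g.$$
This implies $g\le\max\{1/N,\sqrt{\mu_\pi(1-\mu_\pi)/N}\}$, so $\mu_0$ is a valid answer. ∎
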